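# A SHORT PROOF OF THE SEMILOCAL CONVERGENCE OF THE RELAXED NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Kantorovich-like theorem of Argyros, Gutiérrez, Magreñán and Romero for Newton's method with relaxation parameter $0<\lambda<2$ in Banach spaces. The hypotheses are Lipschitz and center-Lipschitz bounds on the derivative, a restriction on $\lambda$ in terms of these bounds, and a small initial residual. One monotone quantity replaces the recurrent functions of the original proof, and two of its three quadratic conditions are not needed. Examples show that a tacit bound on the first step must be assumed and that an alternative hypothesis in the original statement must be corrected. The same majorization lemma yields the companion theorems for $0<\lambda\le1$ and for equations with a small Lipschitz term.

*2010 Mathematics Subject Classification.* 65J15, 65H10, 49M15.

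*Key words and phrases.* Relaxed Newton's method, Banach space, majorizing sequence, center-Lipschitz condition, semilocal convergence.

## 1. Introduction

Let $F$ be a nonlinear operator between Banach spaces $X$ and $Y$. A solution of

$$F(x)=0\tag{1}$$

can often be approximated by the *relaxed Newton's method*

$$x_{n+1}=x_n-\lambda F'(x_n)^{-1}F(x_n),\qquad n\ge0,\quad 0<\lambda<2,\tag{2}$$

which is Newton's method when $\lambda=1$. A semilocal theorem derives both the existence of a solution and the convergence of (2) from information near $x_0$.

We write $B(x_0,R)$ and $\overline B(x_0,R)$ for open and closed balls, and put $M=|1-\lambda|$. Throughout, $\Omega\subseteq X$ is convex and $x_0\in\operatorname{int}\Omega$. The operator $F:\Omega\to Y$ is continuous, and Fréchet differentiable in $\operatorname{int}\Omega$. We assume that $\Gamma_0=F'(x_0)^{-1}$ exists and that, for constants $a,b,\beta>0$ and all $x,y\in\operatorname{int}\Omega$,

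- (i) $\|\Gamma_0F(x_0)\|\le a$,
- (ii) $\|\Gamma_0[F'(x)-F'(y)]\|\le b\|x-y\|$,
- (iii) $\|\Gamma_0[F'(x)-F'(x_0)]\|\le\beta\|x-x_0\|$.

Condition (ii) implies (iii) with $\beta=b$. The model result is the following; it is recovered below, not used.

**Theorem 1** (Kantorovich [7]). *Assume (i), (ii), $ab\le1/2$ and $\overline B(x_0,r^*)\subseteq\Omega$, where $r^*=(1-\sqrt{1-2ab})/b$. Then Newton's method is well defined and converges to a solution of (1) in $\overline B(x_0,r^*)$.*

Argyros, Gutiérrez, Magreñán and Romero extend this to $0<\lambda<1$ in [1, Theorem 3]. Their main result, [1, Theorem 7], treats $0<\lambda<2$ and exploits the constant $\beta$. Its difficulty lies in the convergence of a scalar majorizing sequence [1, Lemma 2]. That is proved by the recurrent functions of Argyros and Hilout (see [2]): one introduces an infinite family of polynomials, compares consecutive members, passes to a limit function, and uses three quadratic inequalities.

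Our goal is to replace this construction by one observation. If $(t_n)$ is the majorizing sequence and $\alpha$ is the ratio used in [1], then

$$t_n+\frac{t_{n+1}-t_n}{1-\alpha}$$

cannot increase once it is below an explicit level. This follows from a single identity, (16) below.

Short proofs for $\lambda=1$ and a single Lipschitz constant were given by Ortega [8], Ferreira and Svaiter [5], and Argyros and Ren [3]. Ciarlet and Mardare [4] prove a one-constant version by geometric bounds. These results do not contain [1, Theorem 7], for which we know no earlier proof besides that of [1]. Our Lemma 1 is the classical induction on distance and residual, as in [5] and [1, Section 3], stated for a general comparison sequence. The uniqueness arguments are classical too. First integrals and invariants of majorizing recurrences were studied by Rheinboldt [9] and Galperin [6], and the majorants in Section 5 are of the type used by Yamamoto [10]. Our contribution is the treatment of the scalar sequences, above all Lemma 2, and the reduction of Theorems 3, 7, 8 and 9 of [1] to one majorization lemma.

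Section 2 contains that lemma. Section 3 treats $0<\lambda\le1$, and Section 4, which depends only on Section 2, proves the main theorem. Section 5 adds a nondifferentiable term. A few assertions of [1] are false as printed. We identify them after each theorem, and Section 6 gives counterexamples.

## 2. Majorization of the relaxed Newton's method

For use in Section 5 we allow a perturbation $G:\Omega\to Y$ with

$$\|\Gamma_0[G(x)-G(y)]\|\le K\|x-y\|,\qquad x,y\in\Omega.$$

We put $H=F+G$, read (i) with $H$ in place of $F$, and consider

$$x_{n+1}=x_n-\lambda F'(x_n)^{-1}H(x_n).\tag{3}$$

In Sections 3 and 4 we take $G=0$ and $K=0$, so that (3) is (2).

In all proofs we translate $x_0$ to $0$ and replace $F,G$ by $\Gamma_0F,\Gamma_0G$, so that $F'(0)=I$. This does not affect the method. By (iii) and the Neumann series, $F'(x)$ is invertible at interior points with $\beta\|x\|<1$, and

$$\|F'(x)^{-1}\|\le(1-\beta\|x\|)^{-1}.\tag{4}$$

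Integrating (ii) and (iii) along the segment from $x$ to $y$ gives

$$\|H(y)-H(x)-F'(x)(y-x)\|\le\Big(\frac b2\|y-x\|+K\Big)\|y-x\|,\tag{5}$$

$$\|H(y)-H(x)-(y-x)\|\le\Big(\frac\beta2(\|x\|+\|y\|)+K\Big)\|y-x\|.\tag{6}$$

By continuity these hold for all $x,y\in\Omega$, with $x$ interior in (5). At $x=0$, (6) is (5) with $\beta$ in place of $b$. Accordingly we set

$$b_0=\beta,\qquad b_n=b\quad(n\ge1).$$

**Lemma 1.** *Let $t_0=0$, $t_1=\lambda a$, and let $(t_n)$ increase strictly to $t^*\le1/\beta$, with $\overline B(x_0,t^*)\subseteq\Omega$. Put $d_n=t_{n+1}-t_n$ and $w_n=(1-\beta t_n)d_n$, and suppose that*

$$w_{n+1}\ge Mw_n+\frac{\lambda b_n}{2}d_n^2+\lambda Kd_n,\qquad n\ge0.\tag{7}$$

*Then the iterates (3) are well defined, lie in $B(x_0,t^*)$ and converge to a zero $x^*\in\overline B(x_0,t^*)$ of $H$, with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n.\tag{8}$$

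*Any other zero $y\in\Omega$ satisfies*

$$\|y-x_0\|\ge 2(1-K)/\beta-t^*.\tag{9}$$

*Proof.* We show by induction that

$$\|x_n\|\le t_n,\qquad\lambda\|H(x_n)\|\le w_n.$$

For $n=0$ this is (i). If it holds for $n$, then (4) gives $\|x_{n+1}-x_n\|\le d_n$, so $\|x_{n+1}\|\le t_{n+1}$. Since

$$H(x_n)+F'(x_n)(x_{n+1}-x_n)=(1-\lambda)H(x_n),$$

estimate (5), or (6) if $n=0$, bounds $\lambda\|H(x_{n+1})\|$ by the right side of (7). This completes the induction.

Summing the steps gives convergence and (8). Moreover $\lambda\|H(x_n)\|\le w_n\le d_n\to0$, so $H(x^*)=0$. For a zero $y\ne x^*$, (6) gives $1\le\frac\beta2(t^*+\|y\|)+K$, which is (9). $\square$

## 3. Semilocal convergence under a Lipschitz condition

For $ab\le1/2$, let $r^*\le r^{**}$ be the roots $(1\mp\sqrt{1-2ab})/b$ of $p(r)=\frac b2r^2-r+a$, and define

$$r_0=0,\qquad r_{n+1}=r_n-\lambda\frac{p(r_n)}{p'(r_n)}.\tag{10}$$

**Theorem 2.** *Assume (i), (ii), $0<\lambda\le1$, $ab\le1/2$ and $\overline B(x_0,r^*)\subseteq\Omega$. Then $(r_n)$ increases to $r^*$. The iterates (2) are well defined, lie in $B(x_0,r^*)$ and converge to a solution $x^*\in\overline B(x_0,r^*)$ of (1). The estimates (8) hold with $r_n,r^*$ in place of $t_n,t^*$, and there is no other solution in $\Omega\cap B(x_0,r^{**})$.*

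*Proof.* Take $\beta=b$, and note that $r^*\le1/b$. If $0\le r_n<r^*$, the step $d_n=\lambda p(r_n)/(1-br_n)$ is positive, and for $0<u\le d_n$,

$$p(r_n+u)=p(r_n)-(1-br_n)u+\frac b2u^2\ \ge\ Mp(r_n)+\frac b2u^2>0.$$

The step therefore meets no root of $p$, so $r_{n+1}<r^*$. At $u=d_n$ the same display gives (7), because $w_n=\lambda p(r_n)$. Since $w_n\to0$, the limit of $(r_n)$ is $r^*$. Apply Lemma 1 and note that $2/b-r^*=r^{**}$. $\square$

**Remark 1.** This contains [1, Theorem 3], where $\lambda<1$, $ab<1/2$, and the hypotheses are imposed on $B(x_0,R)$ with $R\ge r^*$. If $R>r^*$, take that ball as $\Omega$. If $R=r^*$, take its closure, to which the Lipschitz map $F$ extends continuously. The hypotheses say nothing about $F$ outside the open ball, so boundary values must be understood in this way, and uniqueness must be understood within $\Omega$.

## 4. Semilocal convergence under center-Lipschitz and Lipschitz conditions

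Let $0<\lambda<2$. With $d_n=t_{n+1}-t_n$, the majorizing sequence [1, (21)] is

$$t_0=0,\quad t_1=\lambda a,\quad(1-\beta t_{n+1})\,d_{n+1}=\Big[\frac{\lambda b_n}2d_n+M(1+\beta t_n)\Big]d_n.\tag{11}$$

Assume $2M\beta<\lambda b$, which is [1, (17)]. Then $\frac{\lambda b}2(1-\alpha)=\beta(\alpha^2+M)$ has exactly one root $\alpha\in(0,1)$, the number [1, (16)]. We write this equation as

$$\frac{\lambda b}2+\alpha\beta=\frac{\beta(\alpha+M)}{1-\alpha},\tag{12}$$

and we put

$$u_n=t_n+\frac{d_n}{1-\alpha},\qquad\rho=\frac{\alpha-M}{\beta(\alpha+M)}\le\frac1\beta.\tag{13}$$

Thus $u_n$ is the limit that the sequence would have if every step after $d_n$ were $\alpha$ times the preceding one.

**Lemma 2.** *Let $0<\lambda<2$ and $2M\beta<\lambda b$. Suppose that, for some $N\ge1$,*

$$t_1,\dots,t_N<1/\beta\qquad\text{and}\qquad u_N\le\rho.\tag{14}$$

*Then $(t_n)$ is well defined and increases strictly to a limit $t^*\le u_N\le1/\beta$, and $d_{n+1}\le\alpha d_n$ for $n\ge N$.*

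*Condition (14) holds with $N=1$ if $\delta=\lambda a\beta$ satisfies $\delta<1$ and the inequality [1, (20)], namely*

$$Q(\delta):=(M+\alpha)\big(\lambda-2(1-\alpha)\big)\delta^2+2\big(M+(3-2\alpha)\alpha\big)\delta+2(1-\alpha)(M-\alpha)\le0.\tag{15}$$

*Proof.* By (11) and (14), the steps $d_0,\dots,d_N$ are positive. Let $n\ge N$, $d_n>0$ and $u_n\le\rho$. Then $t_{n+1}<u_n\le1/\beta$, so $d_{n+1}$ is defined and positive. By (11) and (12),

$$
\begin{aligned}
(1-\beta t_{n+1})\Big(\frac{d_{n+1}}{d_n}-\alpha\Big)
&=\Big(\frac{\lambda b}2+\alpha\beta\Big)d_n+\beta(\alpha+M)t_n-(\alpha-M)\\
&=\beta(\alpha+M)(u_n-\rho)\le0.
\end{aligned}\tag{16}
$$

Hence $d_{n+1}\le\alpha d_n$, and

$$u_{n+1}-u_n=\frac{d_{n+1}-\alpha d_n}{1-\alpha}\le0.$$

The first assertion follows by induction.

For the second, substitute $\beta t_1=\delta$ and $\beta d_1=\delta(\lambda\delta+2M)/(2(1-\delta))$ to get

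$$
\begin{aligned}
2(1-\alpha)(1-\delta)\beta(\alpha+M)(u_1-\rho)
&=2(1-\alpha)(1-\delta)\big[(\alpha+M)\delta+M-\alpha\big]+(\alpha+M)\delta(\lambda\delta+2M)\\
&=Q(\delta)-2(1-M)(\alpha+M)\delta\le0.\qquad\square
\end{aligned}
$$

We can now prove the main theorem.

**Theorem 3.** *Assume (i)–(iii), $0<\lambda<2$ and $2M\beta<\lambda b$. Suppose that $\lambda a\beta<1$ and (15) holds or, more generally, that (14) holds for some $N\ge1$. Let $t^*$ be the limit of (11), and suppose that $\overline B(x_0,t^*)\subseteq\Omega$.*

*Then the iterates (2) are well defined, lie in $B(x_0,t^*)$ and converge to a solution $x^*\in\overline B(x_0,t^*)$ of (1), with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n,\qquad n\ge0.$$

*If $R\ge t^*$ and $\beta(t^*+R)<2$, then $x^*$ is the only solution in $\Omega\cap\overline B(x_0,R)$.*

*Proof.* By Lemma 2, $(t_n)$ increases strictly to $t^*\le1/\beta$. Since $1+\beta t_n\ge1-\beta t_n$, the recurrence (11) implies (7). Lemma 1 gives all the assertions. $\square$

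**Remark 2.** Theorem 3 contains [1, Theorem 7] under the hypotheses of [1, Lemma 2], including the tacit hypothesis $\delta<1$. The latter says that the first denominator in the recurrence is positive, and Example 1 shows that it cannot be omitted. The quadratic conditions [1, (18), (19)] are not used. Convexity of $\Omega$ costs nothing, since one can restrict $F$ to the ball in question. We have read the misprints $t_n-t^*$ and $\overline B(x_0,t^*)\subseteq D$ in [1, Theorem 7] as $t^*-t_n$ and $\overline B(x_0,R)\subseteq\Omega$.

Already for $N=1$, condition (14) is less restrictive than (15) with $\delta<1$. If $\lambda=1$ and $\beta=b$, then (15) says $ab\le1/4$, whereas (14) is Kantorovich's condition $ab\le1/2$.

**Remark 3.** The statement of [1, Theorem 7] also allows the hypotheses of [1, Lemma 3], which test the quadratic conditions at a later index $N$. We do not prove that alternative, because it is false (Example 2). Condition (14) is a valid test at a later index.

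## 5. Extension to equations with a nondifferentiable term

We return to $H=F+G$ and method (3), under the assumptions of Section 2.

**Theorem 4.** *Let $0<\lambda<2$, and suppose that*

$$\mu=M+\lambda K<1,\qquad\sigma\ge\lambda\max\{b,\beta\},\qquad2\sigma\lambda a\le(1-\mu)^2.$$

*Let $s^*\le s^{**}$ be the roots of $f(s)=\frac\sigma2s^2-(1-\mu)s+\lambda a$, and suppose that $\overline B(x_0,s^*)\subseteq\Omega$. Then the sequence*

$$s_0=0,\qquad s_{n+1}=s_n+\frac{f(s_n)}{1-\beta s_n}$$

*increases to $s^*$. The iterates (3) are well defined, lie in $B(x_0,s^*)$ and converge to a zero $x^*$ of $H$. The estimates (8) hold with $s_n,s^*$ in place of $t_n,t^*$, and $x^*$ is the only zero in $\overline B(x_0,s^*)\cup\big(\Omega\cap B(x_0,s^{**})\big)$.*

*Proof.* From $1-M\le\lambda$ we obtain $\sigma\ge(1-M)\beta$ and

$$s^*+s^{**}=2(1-\mu)/\sigma\le2(1-K)/\beta.$$

In particular $s^*\le1/\beta$. Let $0\le s_n<s^*$, and put $m_n=1-\beta s_n>0$ and $d_n=f(s_n)/m_n>0$. For $u>0$,

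$$
\begin{aligned}
f(s_n+u)+m_n(u-d_n)&=\big(\mu+(\sigma-\beta)s_n\big)u+\frac\sigma2u^2\\
&\ge Mm_nu+\lambda Ku+\frac\sigma2u^2>0.
\end{aligned}\tag{17}
$$

At $u=s^*-s_n$ the left side is $m_n(s^*-s_{n+1})$, so $s_{n+1}<s^*$. At $u=d_n$ we obtain (7), with $w_n=f(s_n)$. Since $w_n\to0$, we have $s_n\to s^*$, and Lemma 1 applies. By (9), any other zero has norm at least $s^{**}$.

To include the case $s^*=s^{**}$, let $H(y)=0$ and $\|y\|\le s^*$. We have

$$y-x_{n+1}=(1-\lambda)(y-x_n)-\lambda F'(x_n)^{-1}\big[H(y)-H(x_n)-F'(x_n)(y-x_n)\big].$$

If $\|y-x_n\|\le u=s^*-s_n$, as is true for $n=0$, then (4), (5) and (17) give

$$\|y-x_{n+1}\|\le Mu+\frac{\lambda}{m_n}\Big(Ku+\frac b2u^2\Big)\le s^*-s_{n+1}.$$

Hence $x_n\to y$ and $y=x^*$. $\square$

**Remark 4.** The choice $\sigma=\max\{\lambda b,(1+M)\beta\}$ is admissible because $1+M\ge\lambda$. It gives [1, Theorem 9] and, for $G=0$, [1, Theorem 8]. In their uniqueness statements we take $\Omega$ convex, and the ball of radius $s^{**}$ must be open (Example 3). For $\lambda\le1$, $G=0$, $K=0$, $\beta=b$ and $\sigma=\lambda b$ we have $f=\lambda p$. This gives uniqueness in $\overline B(x_0,1/b)$ when $ab=1/2$, as in [1, Corollary 4].

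## 6. Examples

In all three examples $X=Y=\Omega=\mathbb R$, $x_0=0$ and

$$F(x)=\tfrac12x^2-x+a.$$

Conditions (i)–(iii) hold with $b=\beta=1$, and $F$ has no zero if $a>1/2$.

**Example 1. The condition $\delta<1$.** Take $\lambda=5/6$. Then $M=1/6$, $\alpha=1/3$ and $2M\beta<\lambda b$. The left sides of [1, (18)–(20)] are quadratic polynomials in $\delta=5a/6$ with leading coefficients $-7/6$, $-13/9$ and $-1/4$. All three inequalities therefore hold for large $a$, although (1) has no solution.

**Example 2. Testing at a later index.** Take $\lambda=1$, so that $M=0$ and $\alpha=1/2$. Conditions [1, (18)–(20)] become

$$-\delta^2+4\delta-2<0,\qquad-\delta^2+5\delta-2\le0,\qquad2\delta-\tfrac12\le0,$$

and they hold for $0<\delta\le1/4$. For $a=0.51$, the recurrence (11) gives

$$t_1=0.51,\qquad t_2=0.7754\ldots,\qquad t_3=0.9322\ldots<1.$$

Thus $\delta_2=\beta(t_3-t_2)=0.1568\ldots<1/4$. The hypotheses of [1, Lemma 3] are satisfied with $N=2$, but (1) has no solution.

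**Example 3. The uniqueness ball.** Take $\lambda=1$, $a<1/2$, $G=0$, $K=0$ and $\sigma=1$. Then $F=f$ has a second zero at distance exactly $s^{**}$ from $x_0$. The open ball $B(x_0,s^{**})$ in Theorem 4 therefore cannot be replaced by the closed ball printed in [1, (44), (49)].
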